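# The Largest Quantum Speedup for Kernelized Bandits with Superposed Queries Is Cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a quantum reward oracle can help in the kernelized bandit problem. Actions may be queried in superposition, cost is the number of queries, and guarantees are worst-case over a ball of a reproducing kernel Hilbert space (RKHS). For every continuous kernel on a compact action set, if $Q\ge 1/\epsilon$ quantum queries find an $\epsilon$-optimal action, then $O(\epsilon Q^3\log(2\epsilon Q))$ classical samples find a $30\epsilon$-optimal action. This is tight up to logarithmic factors, already for linear kernels on suitable action sets. In particular, the speedup can exceed the quadratic one of quantum Monte Carlo. For cumulative regret, a quantum bound $O(T^{1-\gamma})$ with $0<\gamma\le1$ implies a classical bound $\widetilde O(T^{1-\gamma/3})$. The constant $3$ cannot be reduced, even among bounded kernels with polynomial eigendecay.

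## 1 INTRODUCTION

Quantum Monte Carlo (QMC) estimates a mean to accuracy $\epsilon$ with $O(1/\epsilon)$ queries, whereas sampling needs order $1/\epsilon^2$ [Montanaro, 2015]. Wan et al. [2023] turned this into polylogarithmic regret for multi-armed and linear bandits. Dai et al. [2023] and Hikima et al. [2024] treated reward functions in an RKHS. The latter obtained regret $\widetilde O(T^{3/(1+\beta_p)})$ under a $\beta_p$ polynomial eigendecay, which falls below the classical lower bound when $\beta_p$ is large.

These results raise a question that the analysis of one algorithm cannot answer: *over all kernels, how large can the quantum advantage be?* The familiar tools suggest that it is quadratic. This is the gain of QMC, and it is also the gain of searching over independent arms in superposition [Wang et al., 2021]. On the other hand, a kernel can encode arbitrary linear dependencies among the actions, and structure is what permits exponential speedups in other query problems.

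**Contributions.** We show that the answer is cubic, for query complexity in the worst case over an RKHS ball and with superposed queries allowed.

- **A classical simulation for every kernel (Theorem 5.1).** A quantum algorithm with $Q\ge1/\epsilon$ queries and accuracy $\epsilon$ yields a classical algorithm with $\widetilde O(\epsilon Q^3)$ samples and accuracy $30\epsilon$. The bound does not involve the dimension, the number of actions or the eigenvalues.
- **A matching separation (Theorem 5.2).** For linear rewards on a suitable subset of the unit ball of $\mathbb R^d$, constant accuracy takes $\widetilde O(\sqrt d)$ quantum queries and $\Omega(d^{3/2})$ classical samples. Rescaled versions also match the dependence on $\epsilon$.
- **The best universal ratio of regret exponents (Theorem 5.3).** Quantum regret $O(T^{1-\gamma})$ implies classical regret $\widetilde O(T^{1-\gamma/3})$, and there are fixed kernels for which the ratio is arbitrarily close to $3$.

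Table 1: Quantum results for bandit problems.

| Reference | Rewards | Queries | Result |
|---|---|---|---|
| Wang et al. [2021] | independent arms | superposed | quadratic speedup |
| Hikima et al. [2024] | kernels with eigendecay | one action | regret upper bounds |
| Liu et al. [2026b] | linear, worst action set | one action | regret $\widetilde\Theta(d^{3/2})$ |
| Theorem 5.1 | every continuous kernel | superposed | speedup at most cubic |
| Theorem 5.2 | linear, suitable action sets | superposed | cubic speedup |

**Comparison to Quantum Kernelized Bandits [Hikima et al., 2024].** That paper bounds the regret of one algorithm, which queries one action at a time. Its analysis splits the RKHS by a finite-rank projection supplied by an eigendecay assumption. We reverse this step: *any* successful quantum algorithm supplies such a projection (Lemma B.1). Our simulation therefore covers all algorithms, including those that query one action at a time. Our separation uses superposed queries, and this is necessary (Section 6.1). Complete proofs are in Appendix B.

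## 2 PRELIMINARIES OF QUANTUM COMPUTATION

A quantum algorithm alternates oracle calls with arbitrary unitaries on a finite-dimensional space, and ends with a measurement. Intermediate measurements and random choices with finitely many outcomes can be deferred to the end. We use two known results.

**Lemma 2.1** (QMC; Montanaro [2015]). *Let $U$ be a unitary such that the last qubit of $U|0\rangle$ is measured as $1$ with probability $\mu$. Then $O(\epsilon^{-1}\log(1/\delta))$ uses of $U$ and $U^\dagger$ estimate $\mu$ within $\epsilon$ with probability at least $1-\delta$.*

**Lemma 2.2** (Hamiltonian simulation; Low and Chuang [2019], Gilyén et al. [2019b]). *Let $U$ be a unitary whose block $H=(I\otimes\langle0|)U(I\otimes|0\rangle)$ is Hermitian. For $t\in\mathbb R$ and $\zeta\in(0,1/2)$, a circuit with $O(|t|+\log(1/\zeta))$ controlled uses of $U$ and $U^\dagger$ maps every state $|\psi\rangle|0\rangle$ to within distance $\zeta$ of $(e^{\mathrm itH}|\psi\rangle)|0\rangle$.*

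## 3 PROBLEM FORMULATION

### 3.1 MEAN REWARD FUNCTION AND RKHS

Let $\mathcal X$ be a compact metric space and $k$ a continuous positive semi-definite kernel, with RKHS $\mathcal H_k$ and feature map $\phi$. Put
$$\mathcal F=\{f\in\mathcal H_k:\ \|f\|_{\mathcal H_k}\le1,\ \|f\|_\infty\le1\}.$$
Any other bound on the RKHS norm can be absorbed into $k$. The second constraint is automatic if $k(x,x)\le1$ for all $x$.

Rewards lie in $[0,1]$ and have mean $\mu(x)=\frac12+\frac14f(x)$ for an unknown $f\in\mathcal F$. The *gap* of $x$ is $\max f-f(x)$, and $x$ is *$\epsilon$-optimal* if its gap is at most $\epsilon$. The kernel has a *$\beta_p$ polynomial eigendecay* if the $i$-th eigenvalue of its Mercer operator is $O(i^{-\beta_p})$.

### 3.2 QUANTUM REWARD ORACLE AND PERFORMANCE MEASURES

A classical player chooses actions adaptively and observes independent rewards. A *quantum reward oracle* for $x$ is a unitary $\mathcal O_x$ such that the last qubit of $\mathcal O_x|0\rangle$ is measured as $1$ with probability $\mu(x)$. A quantum player fixes any finite set $\mathcal X_0\subseteq\mathcal X$ and calls
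$$\mathcal O=\sum_{x\in\mathcal X_0}|x\rangle\langle x|\otimes\mathcal O_x$$
or its adjoint, possibly controlled by a further qubit. Both players know $\mathcal X$ and $k$. Their guarantees must hold for every $f\in\mathcal F$ and all compatible reward distributions or oracles.

Let $N_{\rm c}(\epsilon)$ and $N_{\rm q}(\epsilon)$ be the least numbers of classical samples and quantum calls that suffice to output an $\epsilon$-optimal action with probability at least $2/3$.

Let $R_{\rm c}(T)$ and $R_{\rm q}(T)$ be the minimax expected sums of gaps over $T$ rounds. A quantum round is one call, and it is charged the expected gap of the action register. Stopping at a uniformly random round, reading the action and applying Markov's inequality gives, for either player,
$$R(T)<\epsilon T/3\quad\Longrightarrow\quad N(\epsilon)\le T.\tag{1}$$

## 4 A TREE-SEARCH ALGORITHM AND ITS QUERY BOUND

This section describes the action sets and the algorithm behind the separation.

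### 4.1 TREES OF SUBSPACES

Fix $\alpha\in(0,1/2]$, $\rho\in(0,1]$ and an integer $\ell\ge1$. Define
$$K=\lceil10240\,\alpha^{-4}\rceil,\quad n=K^\ell,\quad d=n^2,\quad n_i=d/K^i,\quad M_i=\big\lceil(n/\rho)^8e^{2K^i}\big\rceil.\tag{2}$$

A *tree* has the root $\mathbb R^d$ at level $0$. For $1\le i\le\ell$, each node $E$ at level $i-1$ has $M_i$ children, which are $n_i$-dimensional subspaces of $E$. The leaves thus have dimension $n$. Write $P_E$ for the orthogonal projection onto $E$. The tree is *separated* if $\|P_EP_{E'}\|\le\alpha^2/8$ for any two distinct nodes at the same level.

With $\mathbb B$ the unit ball of $\mathbb R^d$, let
$$\mathcal X=\alpha\mathbb B\ \cup\bigcup_{E\text{ a leaf}}(E\cap\mathbb B),\qquad k(x,x')=\rho^2\langle x,x'\rangle.\tag{3}$$
Then $\mathcal F$ consists of the functions $f(x)=\rho\langle x,\theta\rangle$ with $\theta\in\mathbb B$.

### 4.2 PROPOSED METHOD

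Let $L^2(E)$ be the space of square-integrable functions on a subspace $E$ under its standard Gaussian measure. The algorithm uses the states
$$\Psi_{E,\lambda}(g)=e^{\mathrm i\lambda\langle g,\theta\rangle}\in L^2(E).$$
For $F\subseteq E$, let $\Pi_{F,m}$ project onto the functions whose Hermite expansion in the variables of $F$ contains only degrees at least $m/2$.

**Lemma 4.1.** *In the problem (3), let $E\subseteq\mathbb R^d$ have dimension $p\ge1$, and let $\lambda>0$, $\tau\in(0,1]$ and $\zeta\in(0,1/2)$.*

1. *Any measurement of $\Psi_{E,\lambda}$ with finitely many outcomes can be simulated within total variation distance $\zeta$ with $O\big(\lambda\sqrt{p\log(1/\zeta)}/(\alpha\rho)+\log(1/\zeta)\big)$ calls.*
2. *$\|\Pi_{F,m}\Psi_{E,\lambda}\|^2$ is the probability that a Poisson variable of mean $\lambda^2\|P_F\theta\|^2$ is at least $m/2$.*
3. *With $O(p\log(1/\zeta)/(\tau\alpha\rho))$ calls, one can find $v\in E$ such that $\|v-P_E\theta\|\le\tau$ with probability at least $1-2\zeta$.*

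---

**Algorithm 1** QTreeSearch

**Inputs**: a separated tree and a failure probability $\delta\in(0,1/3]$.

Set $J=\lceil8/\alpha^2\rceil$, $N_0=\lceil8J\log(2\ell/\delta)\rceil$, $\zeta=\delta/(4J(\ell N_0+1))$, $m_i=24\log(M_i/\zeta)$ and $\lambda_i=\sqrt{m_i}/\alpha$. Let $\mathcal S_0=\{\mathbb R^d\}$, and let $\mathcal S_1,\dots,\mathcal S_\ell$ be empty.

1. For $i=1,\dots,\ell$ and each $E\in\mathcal S_{i-1}$, repeat the following trial $N_0$ times.
   - Select each child of $E$ independently with probability $1/(2J)$.
   - On one copy of $\Psi_{E,\lambda_i}$, measure $\Pi_{F,m_i}$ for the selected children $F$ in turn, until one accepts.
   - If $F$ accepts, measure $\Pi_{F,m_i}$ on a fresh copy. If it accepts again, add $F$ to $\mathcal S_i$.
   - If $|\mathcal S_i|>J$, stop and output $0$.
2. For each $E\in\mathcal S_\ell$, estimate $P_E\theta$ by Lemma 4.1(3) with $\tau=\alpha$.
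3. Output $v/\|v\|$ for the longest estimate $v$, or $0$ if there is no nonzero estimate.

---

### 4.3 TRADEOFF BETWEEN DIMENSION AND BRANCHING

Choosing among $M_i$ children requires $\lambda_i^2\approx\log M_i$. For constant $\alpha$ and $\rho$, this costs about $\sqrt{n_{i-1}\log M_i}$ calls. From one level to the next, the dimension shrinks by the factor $K$ and the main term of $\log M_i$ grows by the same factor. Every level therefore costs $\widetilde O(n)$ calls.

**Proposition 4.2.** *For every separated tree and every $\theta\in\mathbb B$, Algorithm 1 outputs a $2\alpha\rho$-optimal action with probability at least $1-\delta$. It makes $O\big(\alpha^{-8}\rho^{-1}n\log^3(n/(\rho\delta))\big)$ calls.*

## 5 REGRET ANALYSIS

### 5.1 MAIN RESULTS

**Theorem 5.1** (At most cubic). *There is an absolute constant $c$ with the following property. Let $k$ be any continuous kernel on a compact metric space, let $\epsilon\in(0,1]$, and let $Q\ge\max\{N_{\rm q}(\epsilon),1/\epsilon\}$ be an integer. Then:*

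1. *$N_{\rm c}(30\epsilon)\le c\,\epsilon Q^3\log(2\epsilon Q)$.*
2. *$R_{\rm c}(T)\le c\,\epsilon\,\big(T+Q^3\log^2(2Q)\big)$ for every $T$.*

**Theorem 5.2** (Cubic is attained). *Let the parameters (2) satisfy $\log^2(n/\rho)\le n$. There is a separated tree for which the problem (3) has*
$$N_{\rm q}(2\alpha\rho)=O\Big(\frac{n\log^3(n/\rho)}{\alpha^8\rho}\Big)\qquad\text{and}\qquad N_{\rm c}(\rho/8)>\frac{n^3}{10\rho^2}.$$

To compare the two theorems, take $\alpha=1/480$ and $\epsilon=\rho/240$, and let $Q$ be the quantum bound in Theorem 5.2. Then $N_{\rm q}(\epsilon)\le Q$ and $N_{\rm c}(30\epsilon)=\Omega(\epsilon Q^3/\log^9Q)$. So Theorem 5.1(1) is tight in both $Q$ and $\epsilon$, up to logarithmic factors.

The next result concerns a fixed kernel as the horizon grows.

**Theorem 5.3** (Regret exponents).

1. *For every continuous kernel on a compact metric space and every $\gamma\in(0,1]$, if $R_{\rm q}(T)=O(T^{1-\gamma})$, then $R_{\rm c}(T)=O(T^{1-\gamma/3}\log^{2\gamma/3}T)$.*
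2. *For every integer $\ell\ge1$, there is a continuous kernel on a compact metric space, with $k(x,x)\le1$ and a $(1+\frac1{4\ell})$ polynomial eigendecay under every Borel probability measure, such that*
$$N_{\rm q}(\epsilon)=\widetilde O\big(\epsilon^{-(4\ell+9)}\big),\qquad N_{\rm c}(\epsilon)=\Omega\big(\epsilon^{-(12\ell+2)}\big),$$
$$R_{\rm q}(T)=\widetilde O\big(T^{1-\frac1{4\ell+10}}\big),\qquad R_{\rm c}(T)=\Omega\big(T^{1-\frac1{12\ell+2}}\big).$$
*Here $\epsilon\to0$, $T\to\infty$, and the constants depend on $\ell$.*

The speedup in part 2 is superquadratic for $\ell\ge5$. Letting $\ell$ grow shows that the constant $3$ in part 1 is optimal.

### 5.2 SKETCH OF THE PROOF

**Simulation.** The queries that a quantum algorithm makes when $f=0$ must detect every function that is not almost constant. Hence the RKHS ball is within $O(\epsilon)$ of a space of dimension $O(q^2)$, where $q=\epsilon Q$. With $O(Q^2L)$ samples, ridge regression then estimates each value of $f$ with bias $O(\epsilon)$ and noise $O(\epsilon/\sqrt L)$. This is enough to compare $e^{\Omega(L)}$ actions.

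It remains to find a list of this size that contains a good action. We expand the final quantum state in a Taylor series around the classical estimate. Roughly $q^2/L$ orders matter, so the state is close to a known subspace of dimension $\exp(\widetilde O(q^2/L))$. The maximally mixed state on this subspace produces the list. The two requirements balance at $L\approx q$, which gives $Q^2q=\epsilon Q^3$ samples.

**Separation.** Let $\rho=1$. Under a Gaussian prior, $n^3/10$ samples reveal fewer than $n$ nats about $\theta$. A random subspace of dimension $n_i$ averages such a posterior density with second moment at most $2e^{2n^2/n_i}=2e^{2K^i}$. The branching number $M_i$ is much larger than this. As a result, a vector in a random leaf is as hard to find as a Gaussian vector, even when the tree is known.

## 6 LITERATURE OVERVIEW

### 6.1 COMPARISON TO ALGORITHMS THAT QUERY ONE ACTION AT A TIME

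Wan et al. [2023], Dai et al. [2023] and Hikima et al. [2024] choose each queried action classically. Liu et al. [2026a,b] and Hu et al. [2026] prove multi-armed and linear lower bounds in that model, and Hu et al. leave the effect of superposition open.

In that model a standard averaging argument limits the speedup to quadratic. Consider a $Q$-call algorithm with the oracle $\mathsf G(f(x))$ of Appendix B.1. A classical player can track its state and replace each call by $\mathsf G(\hat v)$, where $\hat v$ averages $4y-2$ over $m$ fresh rewards $y$ at $x$. By Taylor's formula, the error $\Delta=\mathsf G(\hat v)-\mathsf G(f(x))$ satisfies $\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2=O(1/m)$. Each replacement thus changes the averaged state by $O(1/m)$ in trace norm. So $O(Q^2)$ samples reproduce the output distribution within any fixed error.

### 6.2 RELATED WORK

Superposed queries appear in Casalé et al. [2020], Wang et al. [2021] and Li and Zhang [2022]. Maiti et al. [2026] study the classical identification problem for general linear action sets.

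Polynomial relations between classical and quantum query complexity are known for total Boolean functions [Beals et al., 2001]. For exact learning, Servedio and Gortler [2004] prove a cubic relation with a factor logarithmic in the domain size, and Arunachalam et al. [2026] give separations. These results concern noiseless Boolean queries. We know of no earlier simulation valid for all kernels, and no earlier superquadratic separation for linear or kernelized bandits.

Several ingredients of our proofs are borrowed.

- The simulation uses the hybrid argument [Bennett et al., 1997], dimension counting for polynomial amplitudes [Farhi et al., 1999], determinant-maximizing designs [Kiefer and Wolfowitz, 1960, Madan et al., 2019] and phased elimination [Lattimore and Szepesvári, 2020]. Its trace bound parallels the projection arguments of Vakili et al. [2021] and Hikima et al. [2024].
- Lemma 4.1(3) is a form of gradient estimation [Jordan, 2005, Gilyén et al., 2019a]. Testing many properties in sequence on one state is a known technique; see Harrow et al. [2017].
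- One level of our tree resembles the vector-in-subspace problem [Raz, 1999]. The use of hypercontractivity to study sampling by random subspaces is due to Klartag and Regev [2011].

## 7 CONCLUSION

With superposed queries, the largest quantum speedup for worst-case kernelized bandits is cubic, up to logarithmic factors and a constant factor in the accuracy. The results count queries only: neither our simulation nor Algorithm 1 is claimed to be time-efficient. Theorem 5.1 needs a guarantee on all of $\mathcal F$, so it does not address averages over a prior. The separating kernels are random constructions, and we do not claim that their eigenfunctions are uniformly bounded. An explicit kernel with an efficient superquadratic algorithm remains to be found.

## References

- S. Arunachalam, A. S. Gilani, N. S. Mande. Optimal quantum-classical separations for exact learning. arXiv:2609.38073, 2026.
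- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- B. Casalé, G. Di Molfetta, H. Kadri, L. Ralaivola. Quantum bandits. *Quantum Mach. Intell.*, 2020.
- Z. Dai et al. Quantum Bayesian optimization. *NeurIPS*, 2023.
- E. Farhi, J. Goldstone, S. Gutmann, M. Sipser. Bound on the number of functions that can be distinguished with k quantum queries. *Phys. Rev. A*, 1999.
- A. Gilyén, S. Arunachalam, N. Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA*, 2019a.
- A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019b.
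- A. Harrow, C. Lin, A. Montanaro. Sequential measurements, disturbance and property testing. *SODA*, 2017.
- Y. Hikima, K. Murao, S. Takemori, Y. Umeda. Quantum kernelized bandits. *UAI*, 2024.
- J. Hu, W. Chen, S. Chakraborty, L. Chen. On regret bounds of quantum bandit algorithms. arXiv:2612.32696, 2026.
- S. Jordan. Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.*, 2005.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Li, R. Zhang. Quantum speedups of optimizing approximately convex functions with applications to logarithmic regret stochastic convex bandits. *NeurIPS*, 2022.
- M. Liu, Z. Li, J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319, 2026a.
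- M. Liu, Z. Li, J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237, 2026b.
- G. H. Low, I. Chuang. Hamiltonian simulation by qubitization. *Quantum*, 2019.
- V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- A. Montanaro. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A*, 2015.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
- R. Servedio, S. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM J. Comput.*, 2004.
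- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
- Z. Wan, Z. Zhang, T. Li, J. Zhang, X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI*, 2023.
- D. Wang, X. You, T. Li, A. Childs. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.

# APPENDIX

## A NOTATION AND STANDARD INEQUALITIES

Unmarked norms are Hilbert or operator norms, and $\|v\|_A^2=\langle v,Av\rangle$. Implied constants are absolute, except in Appendix B.5. We use the following facts.

**(F1)** [Nelson, 1973] Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb E XY^\top=tI$, and let $\varphi\ge0$. Then $\mathbb E\,\varphi(X)\varphi(Y)\le(\mathbb E\,\varphi(X)^{1+|t|})^{2/(1+|t|)}$.

**(F2)** [Brascamp and Lieb, 1976] If the density of $\theta$ is $e^{-a\|\theta\|^2/2}$ times a log-concave function, then $\operatorname{Var}\langle x,\theta\rangle\le\|x\|^2/a$.

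**(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^p$, then $\mathbb Ee^{su_1}\le e^{s^2/(2p)}$, so $P(u_1\ge t)\le e^{-pt^2/2}$ for $t\ge0$. If $g$ is standard Gaussian in $\mathbb R^p$, then $P(\|g\|>\sqrt p+t)\le e^{-t^2/2}$.

**(F4)** [Maurer, 2003] Let $X\ge0$ have mean $1$. The average of $M$ independent copies of $X$ is at most $1/2$ with probability at most $\exp(-M/(8\mathbb EX^2))$.

## B PROOFS

### B.1 PROOF OF THEOREM 5.1

Gaps are at most $2$, so we may assume $\epsilon\le1/15$. Put $q=\epsilon Q\ge1$. Take a quantum algorithm of accuracy $\epsilon$, padded to exactly $Q$ calls. Run it with the oracle that applies $\mathsf G(f(x))$ to the last qubit, where
$$\mathsf G(v)=\begin{pmatrix}\sqrt{1/2-v/4}&-\sqrt{1/2+v/4}\\ \sqrt{1/2+v/4}&\sqrt{1/2-v/4}\end{pmatrix}.$$
This is a rotation by $\frac\pi4+\frac12\arcsin\frac v2$, so $\|\mathsf G(v)-\mathsf G(0)\|\le|v|/3$ for $|v|\le1$. Since $\mathsf G^\dagger=Z\mathsf GZ$ with $Z=\operatorname{diag}(1,-1)$, we may assume that there are no adjoint calls. A control qubit changes none of the estimates below. Let $\psi_f$ be the final state.

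**Lemma B.1.** *There is an orthogonal projection $\mathcal P$ on $\mathcal H_k$ of rank $D\le81q^2$ with $\|(I-\mathcal P)\phi(x)\|\le3\epsilon$ for all $x\in\mathcal X$.*

*Proof.* Let $\nu_t$ be the distribution of the action register at call $t$ when $f=0$, and let $\nu=Q^{-1}\sum_t\nu_t$. We claim that
$$\|f\|_{\mathcal H_k}\le1\ \text{ and }\ \|f\|_{L^2(\nu)}\le\frac1{3Q}\quad\Longrightarrow\quad\|f\|_\infty\le3\epsilon.\tag{4}$$
A counterexample with $\|f\|_\infty>1$ could be scaled to one with $\|f\|_\infty=1$, so it suffices to treat $f\in\mathcal F$. Replacing the calls one at a time gives
$$\|\psi_{\pm f}-\psi_0\|\le\frac13\sum_t\|f\|_{L^2(\nu_t)}\le\frac Q3\|f\|_{L^2(\nu)}\le\frac19.$$
The output on $\psi_0$ is therefore $\epsilon$-optimal for $f$ with probability at least $5/9$, and likewise for $-f$. Some action is $\epsilon$-optimal for both, so $\max f-\min f\le2\epsilon$. As $\min|f|\le\|f\|_{L^2(\nu)}\le\epsilon$, we obtain (4).

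Let $\mathcal P$ project onto the eigenspaces of $\int\phi\phi^\top d\nu$ with eigenvalues above $(3Q)^{-2}$. Every unit vector in $\ker\mathcal P$ satisfies the hypotheses of (4). This gives $\|(I-\mathcal P)\phi(x)\|\le3\epsilon$.

For nonzero $e\in\operatorname{Ran}\mathcal P$, the function $e/(3Q\|e\|_{L^2(\nu)})$ also satisfies them. Hence $\|e\|_\infty\le9q\|e\|_{L^2(\nu)}$. Take an $L^2(\nu)$-orthonormal basis $e_1,\dots,e_D$ of $\operatorname{Ran}\mathcal P$ and apply this to $e=\sum_ie_i(x)e_i$. We get $\sum_ie_i(x)^2\le81q^2$, and integrating against $\nu$ bounds $D$. ∎

**Lemma B.2.** *Let $A\subseteq\mathcal X$ be nonempty and compact, let $\tau\in[\epsilon,1/5]$, and let $N=\lceil81q^2/\tau^2\rceil$. There are $x_1,\dots,x_N\in A$ such that $W=I+\sum_i\phi(x_i)\phi(x_i)^\top$ satisfies $\|\phi(x)\|_{W^{-1}}\le5\tau$ for all $x\in A$.*

*Proof.* Choose the points to maximize $\det W=\det(I_N+(k(x_i,x_j))_{ij})$. Put $U=W-I$ and $w_i=\|\phi(x_i)\|_{W^{-1}}^2$. Since $W^{-1}U\preceq I$ and $W^{-1}U\preceq U$,
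$$\sum_iw_i=\operatorname{Tr}W^{-1}U\le D+\operatorname{Tr}U(I-\mathcal P)\le D+9N\epsilon^2.$$
So some $i$ has $w_i\le10\tau^2\le2/5$. Let $W_i$ be $W$ without its $i$-th term. Replacing $x_i$ by $x\in A$ gives the determinant $(1+\|\phi(x)\|^2_{W_i^{-1}})\det W_i$. By maximality,
$$\|\phi(x)\|^2_{W^{-1}}\le\|\phi(x)\|^2_{W_i^{-1}}\le\|\phi(x_i)\|^2_{W_i^{-1}}=\frac{w_i}{1-w_i}\le25\tau^2.\qquad∎$$

**The estimator.** The procedure $\mathrm{Est}(A,\tau,L)$ plays each $x_i$ of Lemma B.2 $L$ times. Let $\bar Y_i$ be the average of $4y-2$ over these $L$ rewards $y$. The procedure returns $\hat f=W^{-1}\sum_i\bar Y_i\phi(x_i)$.

Its mean is $\bar f=f-W^{-1}f$. Thus $\|\bar f\|_{\mathcal H_k}\le1$, and $|\bar f-f|\le5\tau$ on $A$. Let $\xi_t$ be the $NL$ centered observations. They are independent, lie in intervals of length $4$, and satisfy $|\xi_t|\le3$. For $v\in\mathcal H_k$,
$$\langle v,\hat f-\bar f\rangle=\sum_ta_t\xi_t\quad\text{with}\quad\sum_ta_t^2=\frac{\langle v,W^{-1}UW^{-1}v\rangle}L\le\frac{\|v\|^2_{W^{-1}}}L.\tag{5}$$
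Hoeffding's inequality gives, for each $x\in A$,
$$P\big(|\hat f(x)-f(x)|>6\tau\big)\le2e^{-L/200}.\tag{6}$$

**Polynomial approximation of the final state.** The $j$-th Taylor coefficient of $\mathsf G$ at $0$ has norm $|\binom{1/2}j|2^{-j}\le2^{-j}$. Let $\widetilde{\mathsf G}$ be the Taylor polynomial of degree $r=\lceil\log_2(20Q)\rceil$. For $|v|\le1$ and $i\ge1$,
$$\|\widetilde{\mathsf G}(v)-\mathsf G(v)\|\le\frac1{20Q},\qquad\frac{\|\widetilde{\mathsf G}^{(i)}(v)\|}{i!}\le\sum_{j\ge i}\binom ji2^{-j}=2.\tag{7}$$
Replacing $\mathsf G$ by $\widetilde{\mathsf G}$ defines a polynomial map $g\mapsto\tilde\psi_g$ of degree at most $rQ$ on $\operatorname{Ran}\mathcal P\cong\mathbb R^D$. If also $g\in\mathcal F$, then
$$\|\tilde\psi_g-\psi_g\|\le e^{1/20}-1<0.06.\tag{8}$$

For a nonzero subspace $V$ of the state space, let $\sigma_V$ be the distribution of the output when the final measurement is applied to $P_V/\dim V$. It can be computed without any rewards. For $V=\{0\}$, let $\sigma_V$ be arbitrary.

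**Lemma B.3.** *If $g\in\mathcal F$ and $\psi_g$ is within $0.1$ of $V$, then $\sigma_V$ gives the $\epsilon$-optimal actions of $g$ probability at least $1/(2\dim V)$.*

*Proof.* Let $\Pi$ project onto these outputs. Then $\operatorname{Tr}\Pi P_V\ge\|\Pi P_V\psi_g\|^2\ge(\sqrt{2/3}-0.1)^2\ge1/2$. ∎

**Lemma B.4.** *If $h=\sum_ta_t\xi_t$ and $u$ is a complex polynomial of degree less than $j$ in the $\xi_t$, then $\|hu\|_{L^2}\le6\sqrt j\,\|a\|\,\|u\|_{L^2}$.*

*Proof.* Norms of random variables here are $L^2$ norms. Let $\mathsf E_t$ integrate out $\xi_t$, and let $\mathsf D_t=I-\mathsf E_t$. If $w$ is a polynomial of degree at most $j$, each component of its Hoeffding decomposition involves at most $j$ variables. Hence $\sum_t\|\mathsf D_tw\|^2\le j\|w\|^2$.

Take $w=hu$. Since $\xi_t$ is centered, $\langle\mathsf E_tw,\xi_t\mathsf E_tu\rangle=0$. By the Cauchy–Schwarz inequality,
$$\|w\|^2=\sum_ta_t\big(\langle\mathsf D_tw,\xi_tu\rangle+\langle\mathsf E_tw,\xi_t\mathsf D_tu\rangle\big)\le6\sqrt j\,\|a\|\,\|w\|\,\|u\|.\qquad∎$$

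*Proof of Theorem 5.1(1).* Run $\mathrm{Est}(\mathcal X,\epsilon,L)$ with $L=\lceil c_1q\log(2q)\rceil$, where $c_1$ is a large absolute constant. Put
$$g=\mathcal P\bar f/2,\qquad\hat g=\mathcal P\hat f/2,\qquad h=\hat g-g.$$
The function $g$ is not random, and $\|2g-f\|_\infty\le8\epsilon$. Hence $g\in\mathcal F$, and its $\epsilon$-optimal actions are $18\epsilon$-optimal for $f$. Also $\|\mathcal P\phi(x)\|_{W^{-1}}\le8\epsilon$. By (5), each $h(x)$ is a linear form in the $\xi_t$ whose coefficient vector has norm at most $4\epsilon/\sqrt L$.

Write $\tilde\psi_{g+sh}=\sum_{j=0}^{rQ}s^ju_j$. Expand every call around $g$. Then $u_j$ is a sum of at most $\binom{Q+j-1}j\le(e(Q+j)/j)^j$ terms. Each term applies the diagonal operator $h$ a total of $j$ times, interleaved with nonrandom operators. By (7), the norms of the nonrandom operators have product at most $2\cdot2^j$. By Lemma B.4, applied to each coordinate, each factor $h$ multiplies the $L^2$ norm by at most $24\epsilon\sqrt{j/L}$. Therefore
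$$\mathbb E\|u_j\|\le2\Big(\frac{48e\,\epsilon(Q+j)}{\sqrt{jL}}\Big)^j\qquad(j\ge1).$$

Let $\kappa=\lceil q\rceil$. For $\kappa<j\le rQ$, we have $\epsilon(Q+j)/\sqrt j\le\sqrt q\,(1+\sqrt{\epsilon r})$. Moreover, $\epsilon r=\epsilon\lceil\log_2(20q/\epsilon)\rceil=O(\log(2q))$. If $c_1$ is large enough, then $\mathbb E\|u_j\|\le2\cdot100^{-j}$ for all these $j$.

Now expand around $s=1$:
$$\tilde\psi_{g+sh}=\sum_i(s-1)^ib_i,\qquad b_i=\sum_{j\ge i}\binom jiu_j.$$
Let $V$ be the span of all partial derivatives of $\tilde\psi$ of order at most $\kappa$ at $\hat g$. The player knows $V$, and $\dim V\le M:=(D+1)^\kappa$. Since $b_0,\dots,b_\kappa\in V$, setting $s=0$ gives
$$\mathbb E\operatorname{dist}(\tilde\psi_g,V)\le\sum_{j>\kappa}2^j\,\mathbb E\|u_j\|<0.001.$$
By Markov's inequality and (8), $\psi_g$ is within $0.1$ of $V$ with probability at least $0.97$.

Draw $10M$ candidates from $\sigma_V$. On the event just described, Lemma B.3 shows that one of them is $18\epsilon$-optimal for $f$, except with probability $e^{-5}$. Run $\mathrm{Est}(\mathcal X,\epsilon,L')$ on fresh samples with $L'=\lceil200\log(200M)\rceil$, and output the candidate with the largest estimate. By (6), all candidates have error at most $6\epsilon$, except with probability $0.1$.

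The output is thus $30\epsilon$-optimal with probability above $2/3$. The number of samples is $81Q^2(L+L')=O(Q^2q\log(2q))$. ∎

*Proof of Theorem 5.1(2).* Let $V$ be the span of all coefficients of $\tilde\psi$, so that $\dim V\le M:=(D+1)^{rQ}$. The function $g=\mathcal Pf/2$ lies in $\mathcal F$, and its $\epsilon$-optimal actions are $8\epsilon$-optimal for $f$. Draw a list $A_0$ of $\lceil2M\log(1/\epsilon)\rceil$ actions from $\sigma_V$. By (8) and Lemma B.3, it contains an $8\epsilon$-optimal action with probability at least $1-\epsilon$.

Let $\tau_s=2^{-s}/5$, and let $S$ be the last index with $\tau_S\ge\epsilon$. Put
$$L=\big\lceil200\log\big(2|A_0|(S+1)/\epsilon\big)\big\rceil=O\big(Q\log^2(2Q)\big).$$
For $s=0,\dots,S$, run $\mathrm{Est}(A_s,\tau_s,L)$. Let $A_{s+1}$ consist of the members of $A_s$ whose estimates are within $12\tau_s$ of the largest estimate on $A_s$. Afterwards play any survivor. Stop whenever round $T$ is reached.

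With probability at least $1-2\epsilon$, the list contains an $8\epsilon$-optimal action and all errors in each phase $s$ are at most $6\tau_s$. In that case the best member of $A_0$ always survives, and each member of $A_{s+1}$ has gap at most $8\epsilon+24\tau_s$. Phase $s$ then lasts $O(q^2L/\tau_s^2)$ rounds, each with gap $O(\tau_s)$.

The phases together cost $O(q^2L/\epsilon)=O(\epsilon Q^3\log^2(2Q))$. The remaining rounds and the failure event add $O(\epsilon T)$. ∎

### B.2 PROOF OF LEMMA 4.1

(1) Let $r=\sqrt p+2\sqrt{\log(8/\zeta)}$. By (F3), the set $\{\|g\|>r\}$ has Gaussian measure at most $(\zeta/8)^2$. Make it one cell, with representative $0$. Partition the rest of $E$ into finitely many cells of positive measure and diameter at most $\zeta/(4\lambda)$, and pick a representative in each.

Let cell $j$ have measure $w_j$ and representative $g_j$. The step function with values $e^{\mathrm i\lambda\langle g_j,\theta\rangle}$ is within $\zeta/2$ of $\Psi_{E,\lambda}$. It is the image of
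$$\sum_j\sqrt{w_j}\,e^{\mathrm i\lambda\langle g_j,\theta\rangle}|j\rangle\tag{9}$$
under the isometry that sends $|j\rangle$ to the normalized indicator of cell $j$. This isometry does not depend on $\theta$, and it pulls any measurement back to a finite-dimensional one. So it suffices to prepare (9) within $\zeta/2$.

The points $x_j=\alpha g_j/r$ are actions, and $\lambda\langle g_j,\theta\rangle=\frac{\lambda r}{\alpha\rho}f(x_j)$. With $Z$ acting on the last qubit, $\langle0|\mathcal O_x^\dagger Z\mathcal O_x|0\rangle=-f(x)/2$. Lemma 2.2, applied to $\mathcal O^\dagger Z\mathcal O$ with $t=-2\lambda r/(\alpha\rho)$, produces the required phases at the stated cost.

(2) The state is a product over $F$ and its orthogonal complement in $E$. With $v=\lambda P_F\theta$, the first factor is
$$e^{\mathrm i\langle g,v\rangle}=e^{-\|v\|^2/2}\sum_{\mathbf a}\frac{(\mathrm iv)^{\mathbf a}}{\sqrt{\mathbf a!}}H_{\mathbf a}(g),$$
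where the $H_{\mathbf a}$ are the orthonormal Hermite polynomials on $F$. Its squared norm in degree $j$ is $e^{-\|v\|^2}\|v\|^{2j}/j!$.

(3) Multiply by the square root of the Gaussian density and take the Fourier transform. Both maps are unitary. The squared modulus of the result is the density of $N(\lambda P_E\theta,I/4)$ on $E$.

Take $\lambda=(\sqrt p+\sqrt{2\log(1/\zeta)})/\tau$. By (F3), a sample divided by $\lambda$ is within $\tau/2$ of $P_E\theta$ with probability at least $1-\zeta$. Round it to the nearest point of a finite $\tau/2$-net of the ball of radius $2$ in $E$. This is a measurement with finitely many outcomes, so part (1) applies. ∎

### B.3 PROOF OF PROPOSITION 4.2

Call a node $F$ *heavy* if $\|P_F\theta\|\ge\alpha$, and *light* if $\|P_F\theta\|\le\alpha/2$.

Suppose that a level has $s$ nodes that are not light. By separation, the Gram matrix of the unit vectors $P_F\theta/\|P_F\theta\|$ has norm at most $1+s\alpha^2/8$. Hence $s\alpha^2/4\le\sum_F\|P_F\theta\|^2\le1+s\alpha^2/8$, which gives $s\le J$.

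A Poisson variable of mean at least $m$ is below $m/2$ with probability at most $e^{-m/12}$. One of mean at most $m/4$ reaches $m/2$ with probability at most $e^{-m/12}$. Write $\Psi=\Psi_{E,\lambda_i}$. By Lemma 4.1(2), each child $F$ of $E$ satisfies
$$\|(I-\Pi_{F,m_i})\Psi\|\le\zeta/M_i\ \text{ if }F\text{ is heavy},\qquad\|\Pi_{F,m_i}\Psi\|\le\zeta/M_i\ \text{ if }F\text{ is light}.\tag{10}$$
The tests on one copy form a single measurement with finitely many outcomes. We simulate it by Lemma 4.1(1).

Fix a heavy child $F$ of $E$. In one trial, with probability at least $1/(4J)$, the child $F$ is selected and all other selected children are light. Suppose this happens. By (10) and the triangle inequality, the product of the projections that reject the earlier children and accept $F$ moves $\Psi$ by at most $\zeta$. Including the second test and both simulation errors, $F$ is added with probability at least $1-5\zeta\ge1/2$. So all $N_0$ trials miss $F$ with probability at most $\delta/(2\ell)$.

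Because of the second test, a trial adds a light child with probability at most $2\zeta$. Each leaf estimate fails with probability at most $2\zeta$. There are at most $J(\ell N_0+1)$ trials and estimates.

Let $E^*$ be a leaf that maximizes $\|P_E\theta\|$. If it is heavy, so are all its ancestors. With probability at least $1-\delta$, therefore, no list overflows, all estimates are accurate, and $E^*\in\mathcal S_\ell$ if $E^*$ is heavy.

On this event, the output $\hat x$ satisfies $\langle\hat x,\theta\rangle\ge\|v\|-\alpha$, where $v=0$ if there is no estimate. If $E^*$ is heavy, the optimal value is $\rho\|P_{E^*}\theta\|\le\rho(\|v\|+\alpha)$. Otherwise it is at most $\rho\alpha$. In both cases the gap is at most $2\alpha\rho$.

Finally, put $\Lambda=\log(n/(\rho\delta))$. Then $\log(1/\zeta)=O(\Lambda)$ and
$$\lambda_i^2n_{i-1}=O\big(\alpha^{-2}(K^i+\Lambda)\,d/K^{i-1}\big)=O(\alpha^{-6}n^2\Lambda).$$
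Each copy and each leaf estimate costs $O(\alpha^{-4}\rho^{-1}n\Lambda)$ calls, and there are $O(\alpha^{-4}\Lambda^2)$ of them. ∎

### B.4 PROOF OF THEOREM 5.2

Choose the children of every node independently and uniformly among its subspaces of the required dimension. Note that $n\ge K>10^5$ and $9\ell\le\log n$.

**Lemma B.5.** *The tree is separated with probability at least $3/4$.*

*Proof.* The logarithm of the number of nodes at any level is at most $\sum_{i\le\ell}(2K^i+9\log(n/\rho))\le5n$.

Consider two siblings at level $i$, as the ranges of independent uniformly random isometries from $\mathbb R^{n_i}$ into their parent. Fix a $1/4$-net of the unit sphere of $\mathbb R^{n_i}$ with at most $9^{n_i}$ points. If $\|P_EP_{E'}\|>\alpha^2/8$, then the images of two net points have inner product above $\alpha^2/16$. By (F3), this has probability at most
$$9^{2n_i}\exp(-Kn_i\alpha^4/512)\le e^{-15n_i}\le e^{-15n}.$$
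A union bound over all sibling pairs gives $\ell e^{-5n}<1/4$. Distinct nodes at one level are contained in distinct siblings, so the bound extends to them. ∎

**Lemma B.6.** *Let $\varphi$ be a fixed measurable function on the unit sphere of $\mathbb R^d$ with mean $1$ and $0\le\varphi\le e^n$. Let $A(E)$ be its mean on the unit sphere of $E$. The average of $A(E)$ over the leaves is at least $1/2$, except with probability $\exp(-(n/\rho)^7)$.*

*Proof.* First let $E$ be a uniformly random $p$-dimensional subspace. Realize it as the range of a $d\times p$ standard Gaussian matrix $\Gamma$. Extend $\varphi$ to be constant on rays, and let $u,u'$ be independent uniform unit vectors in $\mathbb R^p$.

Given $E$, the direction of $\Gamma u$ is uniform in $E$. Jensen's inequality therefore gives $\mathbb EA(E)^2\le\mathbb E\,\varphi(\Gamma u)\varphi(\Gamma u')$. Given $u$ and $u'$, the vectors $\Gamma u$ and $\Gamma u'$ are standard Gaussian with correlation $t=\langle u,u'\rangle$. Since $\mathbb E\varphi^{1+|t|}\le e^{n|t|}$, (F1) and (F3) yield
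$$\mathbb EA(E)^2\le\mathbb Ee^{2n|t|}\le2e^{2n^2/p}.\tag{11}$$

Let $X$ be the average of $A$ over the leaves below one node at level $1$. Then $\mathbb EX=1$. Consider two of these leaves whose last common ancestor $F$ is at level $i$. Given $F$, they are independent and uniform in $F$, or both equal to $F$ if $i=\ell$. By (11), the product of their $A$-values has mean $\mathbb EA(F)^2\le2e^{2K^i}$.

Such pairs form a fraction at most $1/(M_2\cdots M_i)$ of all ordered pairs. Hence
$$\frac{\mathbb EX^2}{M_1}\le\sum_{i=1}^\ell\frac{2e^{2K^i}}{M_1\cdots M_i}\le2\ell\,(\rho/n)^8.$$
The $M_1$ subtrees are independent, and $16\ell\le n$. Now apply (F4). ∎

*Proof of Theorem 5.2.* The quantum bound follows from Proposition 4.2 for any separated tree. For the classical bound, use Bernoulli rewards and let $T=\lfloor n^3/(10\rho^2)\rfloor$.

**Two priors.** Let $\mathsf P_0$ be $N(0,I/(4d))$ conditioned on $\mathbb B$. Under $\mathsf P_1$, the norm $\|\theta\|$ has the same law as under $\mathsf P_0$. Its direction is independent of the norm and uniform on the unit sphere of a uniformly chosen leaf. Write $\mathbb E_0$ and $\mathbb E_1$ for the expectations.

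**Records.** Fix a $1/(100T)$-net $\mathcal Z\subseteq\mathbb B$ of $\mathbb B$ with at most $(201T)^d$ points. A *record* is a sequence $z=(x_1,y_1,\dots,x_T,y_T,\hat x)$ with $x_t,\hat x\in\mathcal Z$ and $y_t\in\{0,1\}$. There are at most $\exp((n/\rho)^6)$ records. Define
$$\mathcal L_z(\theta)=\prod_{t=1}^T\Big(\frac12+\frac{(2y_t-1)\rho\langle x_t,\theta\rangle}4\Big),$$
$$G_z=\Big\{\theta\in\mathbb B:\ \mathcal L_z(\theta)\le e^{n/2}\,\mathbb E_0\mathcal L_z,\ \ \|\theta\|\ge\tfrac14,\ \ \langle\hat x,\theta\rangle\le\tfrac1{10}\Big\}.$$
Call $z$ *regular* if $\mathbb E_0[\mathcal L_z1_{G_z}]\ge\frac12\mathbb E_0\mathcal L_z$. None of these notions depends on the tree.

**Choice of the tree.** For a regular $z$, average $\mathcal L_z1_{G_z}/\mathbb E_0[\mathcal L_z1_{G_z}]$ over the norm of $\theta$. The result is a function of the direction, with mean $1$ and values at most $2e^{n/2}\le e^n$. By Lemmas B.5 and B.6 and a union bound over records, there is a separated tree such that
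$$\mathbb E_1[\mathcal L_z1_{G_z}]\ge\tfrac12\,\mathbb E_0[\mathcal L_z1_{G_z}]\quad\text{for every regular }z.\tag{12}$$
Fix this tree.

**Failure under $\mathsf P_0$.** Consider any deterministic $T$-sample algorithm whose actions and output lie in $\mathcal Z$. Let $\mathbf z$ be its record, with $\theta\sim\mathsf P_0$.

At every round, the posterior density is $e^{-2d\|\theta\|^2}$ times a log-concave function. By (F2), the next mean reward has posterior variance at most $\rho^2/(64d)$. For $b\in[1/4,3/4]$, the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $\frac{16}3(a-b)^2$. The chain rule for mutual information gives
$$I(\theta;\mathbf z)\le\frac{T\rho^2}{12d}\le\frac n{120}.$$

Let $\iota=\log(\mathcal L_{\mathbf z}(\theta)/\mathbb E_0\mathcal L_{\mathbf z})$. Its mean is $I(\theta;\mathbf z)$. Its negative part has mean at most $1$, because $\mathbb Ee^{-\iota}=1$. Hence $P(\iota>n/2)\le1/60+2/n$. Next,
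$$P\big(\iota\le n/2,\ \langle\hat x,\theta\rangle>\tfrac1{10}\big)\le e^{n/2}\sup_{x\in\mathbb B}\mathsf P_0\big(\langle x,\theta\rangle>\tfrac1{10}\big)\le2e^{n/2-d/50}.$$
Chebyshev's inequality gives $\mathsf P_0(\|\theta\|<1/4)\le8/d$. Together, these bounds show that $P(\theta\notin G_{\mathbf z})\le0.05$.

A record that is not regular contributes less to $P(\theta\in G_{\mathbf z})$ than to $P(\theta\notin G_{\mathbf z})$. So the sum of $\mathbb E_0[\mathcal L_z1_{G_z}]$ over the regular records that the algorithm can produce is at least $0.9$.

**Failure under $\mathsf P_1$.** By (12), every such algorithm has $\theta\in G_{\mathbf z}$ with probability at least $0.45$ when $\theta\sim\mathsf P_1$.

Suppose now that $N_{\rm c}(\rho/8)\le T$. Fixing the internal randomness gives a deterministic $T$-sample algorithm on $\mathcal X$ that succeeds with probability at least $2/3$ under $\mathsf P_1$. Round its actions and its output to $\mathcal Z$. This changes the law of the reward sequence by less than $0.01$ in total variation, and it moves the output by at most $0.01$.

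So with probability at least $0.44$, we have $\|\theta\|\ge1/4$ while the original output has value at most $0.11\rho$. Under $\mathsf P_1$, the vector $\theta/\|\theta\|$ is an action with value $\rho\|\theta\|$. The gap is then at least $0.14\rho>\rho/8$, which contradicts the success probability. ∎

### B.5 PROOF OF THEOREM 5.3

(1) By (1), we may take $Q=O(\epsilon^{-1/\gamma})$ in Theorem 5.1(2). For large $T$, choose $\epsilon=(T/\log^2T)^{-\gamma/3}$. Then $Q^3\log^2(2Q)=O(T)$, so $R_{\rm c}(T)=O(\epsilon T)$.

(2) **Construction.** For $j\ge1$, apply Theorem 5.2 with depth $\ell$ and $\alpha=\rho=\rho_j:=2^{-j}$. Its hypothesis holds because $1/\rho\le n$. We obtain an action set $\mathcal X_j\subseteq\mathbb R^{d_j}$ with $\sqrt{d_j}=\Theta(\rho_j^{-4\ell})$.

Let $\mathcal X=\bigcup_j\rho_j\mathcal X_j$ inside the Hilbert space $\bigoplus_j\mathbb R^{d_j}$, and let $k$ be the inner product. The set $\mathcal X$ is compact, since it contains $0$ and $\rho_j\to0$. On the $j$-th piece, each $f\in\mathcal F$ is a function of the problem (3), with some parameter $\theta_j$ in the unit ball.

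**Eigendecay.** For a probability measure $\nu$, the nonzero Mercer eigenvalues $\omega_1\ge\omega_2\ge\cdots$ are those of $\int xx^\top d\nu$. Given $D$, let $j$ be the least index with $2d_j>D$. The first $j-1$ summands have total dimension at most $D$, and the trace on their complement is at most $\rho_j^2$. Hence
$$D\,\omega_{2D}\le\sum_{i>D}\omega_i\le\rho_j^2=O\big(D^{-1/(4\ell)}\big).$$

**Quantum bounds.** Pieces with $\rho_j\le\epsilon$ have $|f|\le\epsilon$, so the action $0$ is $\epsilon$-optimal within each of them. Within each of the other $O(\log(1/\epsilon))$ pieces, we find an $\epsilon$-optimal action as follows.

- If $2\rho_j^2\le\epsilon$, run Algorithm 1. This takes $\widetilde O(\rho_j^{-4\ell-9})=\widetilde O(\epsilon^{-4\ell-9})$ calls.
- If $2\rho_j^2>\epsilon$, estimate all of $\theta_j$ within $\epsilon/(2\rho_j)$ by Lemma 4.1(3), and maximize the estimated function. This takes $\widetilde O(d_j/(\rho_j\epsilon))=\widetilde O(\epsilon^{-4\ell-3/2})$ calls.

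Estimate $f$ within $\epsilon$ at these candidates and at $0$ by Lemma 2.1, and return the best. At the cost of logarithmic factors, the total failure probability is at most $\epsilon$. The result is $3\epsilon$-optimal, which proves the bound on $N_{\rm q}$.

Playing the returned action in all remaining rounds gives regret $\widetilde O(\epsilon^{-4\ell-9})+O(\epsilon T)$. Take $\epsilon=T^{-1/(4\ell+10)}$.

**Classical bounds.** Restrict to functions supported on the $j$-th piece, with Bernoulli rewards. Every action outside this piece is then equivalent to the action $0$. Theorem 5.2 gives
$$N_{\rm c}(\rho_j/8)>T_j:=\frac{d_j^{3/2}}{10\rho_j^2}=\Theta\big(\rho_j^{-12\ell-2}\big).$$
Choosing $j$ with $\epsilon\le\rho_j/8<2\epsilon$ proves the bound on $N_{\rm c}$. Given $T$, take the least $j$ with $T_j\ge T$. Then (1) yields $R_{\rm c}(T)\ge\rho_jT/24=\Omega\big(T^{1-1/(12\ell+2)}\big)$. ∎
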